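# Accelerated Primal-Dual Approach With Square-Root Dependence on the Dual Dimension and a Nearly Matching Deterministic Lower Bound for Moderately Conditioned Saddle Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much Nesterov acceleration survives in a primal-dual method with $m$ multipliers. The saddle function is convex and $L$-smooth in the primal variable, and concave with bounded supergradients on a convex body in $\mathbb R^m$. Let $\kappa=LR^2/\varepsilon$, where $R$ bounds the initial distance to a solution and $\varepsilon$ is the accuracy. Nesting an accelerated method inside a cutting-plane method costs $m\sqrt\kappa$ first-order calls, up to logarithms. We reduce this to $m+\sqrt{m\kappa}$, up to logarithms. Our main result is that, for large $m$ and $\kappa\ge m$, every deterministic method needs $c\min\{\sqrt{m\kappa},m^{4/3}\}/\log^4m$ calls in the worst case. The deterministic complexity is therefore $\sqrt{m\kappa}$, up to logarithms, when $m\le\kappa\le m^{5/3}$. In particular, the additive bound $m+\sqrt\kappa$, which holds for bilinear coupling, fails by a polynomial factor for concave coupling.**

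***Index Terms*—Accelerated primal-dual approach, cutting planes, linear and set constraints, oracle complexity, saddle problems.**

## I. Introduction

The accelerated gradient method [1] minimizes a smooth convex function with $O(\sqrt\kappa)$ gradients. Its continuous-time model [2] has led to many accelerated dynamics for constrained problems. Zhao *et al.* [3] combined projections, a multiplier equation and time scaling to treat linear and set constraints together. However, a rate measured in rescaled time does not determine how many evaluations of the Lagrangian are needed.

When evaluations are counted, the number $m$ of multipliers matters. If $m$ is unrestricted, the rate $O(1/k)$ of [4] cannot be improved even for bilinear coupling [5]. If $m$ is small, one can apply cutting planes to the multipliers and acceleration to each inner problem. Xu [6] did so for functional constraints, and Gladin *et al.* [7] for saddle problems. Fomin and Gasnikov [8] recently showed that the inner problems need not be solved accurately: each dual query either shrinks the localization set or raises a certified lower bound.

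To our knowledge, for general concave dependence on the multipliers, these works retain the product $m\sqrt\kappa$ up to logarithms. The classical lower bounds [5], [9] give only the sum $m+\sqrt\kappa$.

The sum is attainable for a bilinear Lagrangian. Indeed, $m+1$ gradients reveal the constraint matrix, after which a composite accelerated method applies. Nonlinear concave dependence appears as soon as some set-constrained variables are minimized out of the Lagrangian. We show that neither the sum nor the product is then correct.

There are two difficulties in proving the lower bound. First, the hard instance must resist far more than $m$ queries, so the dual space has to be reused. Second, concavity ties each new answer to all earlier ones, and the earlier dual queries may surround the new query.

The contributions are as follows.

1) We give a deterministic method that uses $m+\sqrt{m\kappa}$ calls and projections, up to logarithms, for all $m$ and $\kappa$ (Theorem 1).

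2) For large $m$ and $m\le\kappa\le m^{5/3}$, we prove that no deterministic method improves this by more than logarithmic factors (Theorem 2). At $\kappa=m^{5/3}$ the complexity is $m^{4/3+o(1)}$, whereas $m+\sqrt\kappa\le2m$.

3) We transfer both bounds to strongly convex problems (Corollary 2).

We do not determine the complexity for $\kappa>m^{5/3}$, and the lower bound does not cover randomized methods.

Section II states the model and three lemmas. Section III proves the two bounds. Section IV relates them to linear and set constraints, and Section V concludes.

## II. Preliminaries

### A. Problem and Oracle

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, with Euclidean projection $P_\Omega$. Let $Z\subset\mathbb R^m$ be compact and convex with nonempty interior. Both sets are known. Consider

$$f^*=\min_{x\in\Omega}f(x),\qquad f(x)=\max_{\zeta\in Z}\Phi(x,\zeta).\tag{1}$$

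A *call* at $(x,\zeta)\in\mathbb R^n\times Z$ returns $\Phi(x,\zeta)$, $\nabla_x\Phi(x,\zeta)$ and one supergradient $u(x,\zeta)$ of $\Phi(x,\cdot)$ at $\zeta$. The oracle chooses the supergradient. Other computation is not counted.

*Assumption 1:* The point $x_0\in\Omega$ and the numbers $L,R,V>0$ are known, and:

i) $\Phi(\cdot,\zeta)$ is convex with $L$-Lipschitz gradient, and $\Phi(x,\cdot)$ is concave;

ii) problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$;

iii) $\langle u(x,\zeta),\zeta'-\zeta''\rangle\le V$ for all $x\in\Omega$ and $\zeta,\zeta',\zeta''\in Z$.

An *$\varepsilon$-solution* is a point $x\in\Omega$ with $f(x)\le f^*+\varepsilon$. We write

$$\kappa=\frac{LR^2}{\varepsilon},\qquad \ell=\ln\Big(2+\frac{V+LR^2}{\varepsilon}\Big).$$

### B. Accelerated Projected Steps

We use the scheme of Auslender and Teboulle [10]. Let $h$ be convex with $L$-Lipschitz gradient. Put $a_k=k/2$ and $A_k=k(k+1)/4$. Starting from $\bar x_0=z_0\in\Omega$, set

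$$\begin{aligned}y_k&=(A_{k-1}\bar x_{k-1}+a_kz_{k-1})/A_k,\\ z_k&=P_\Omega\big(z_{k-1}-(a_k/L)\nabla h(y_k)\big),\\ \bar x_k&=(A_{k-1}\bar x_{k-1}+a_kz_k)/A_k.\end{aligned}\tag{2}$$

*Lemma 1:* For all $w\in\Omega$ and $k\ge0$,

$$A_k\big(h(\bar x_k)-h(w)\big)\le\tfrac L2\big(\|z_0-w\|^2-\|z_k-w\|^2\big).\tag{3}$$

*Proof:* Let $h_k\le h$ be the linearization of $h$ at $y_k$. Smoothness and $a_k^2\le A_k$ give

$$A_kh(\bar x_k)\le A_{k-1}h(\bar x_{k-1})+a_kh_k(z_k)+\tfrac L2\|z_k-z_{k-1}\|^2.$$

By the definition of $z_k$, the last two terms sum to at most $a_kh(w)+\frac L2(\|z_{k-1}-w\|^2-\|z_k-w\|^2)$. Summing over $k$ proves (3). ■

### C. Volume and Concentration

*Lemma 2 [11]:* A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

*Lemma 3:* Let $d=\lceil m/2\rceil$. Generate unit vectors $\gamma_1,\gamma_2,\ldots\in\mathbb R^m$ by

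$$\gamma_s=d^{-1/2}\sum_{i=1}^d\sigma_{s,i}q_{s,i},\tag{4}$$

where the $\sigma_{s,i}$ are independent uniform signs and $q_{s,1},\ldots,q_{s,d}$ is an orthonormal system determined by $\gamma_1,\ldots,\gamma_{s-1}$. Let $J$ be a fixed finite nonempty index set, and let the vector $a$ be determined by the $\gamma_i$ with $i<\min J$. Then, for $\tau>0$,

$$\Pr\Big(\Big|\sum_{s\in J}\langle a,\gamma_s\rangle\Big|>\tau\|a\|\Big)\le2\exp\Big(-\frac{m\tau^2}{4|J|}\Big).$$

*Proof:* Condition on the history before $\min J$ and normalize $a$. Since $\cosh t\le e^{t^2/2}$, the conditional expectation of $e^{\theta\langle a,\gamma_s\rangle}$ given the past is at most $e^{\theta^2/m}$. Iterate over $J$ and apply Markov's inequality with $\theta=\pm m\tau/(2|J|)$. ■

## III. Accelerated Primal-Dual Approach and Its Optimality

### A. The Upper Bound

The method changes the multiplier by centroid cuts. At each change it discards $\bar x_k$ but keeps the auxiliary point $z_k$. All inner runs then draw on the same squared distance $R^2$.

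Given a level $v$ and a tolerance $\delta>0$, put

$$M=\lceil3m\ln(2+V/\delta)\rceil,\qquad Q=M+\sqrt{2MLR^2/\delta}.$$

The procedure $\mathrm{Test}(v,\delta)$ starts with $Z_1=Z$ and $z^{(1)}=x_0$. For $j=1,\ldots,M$ it does the following.

1. Let $\zeta_j$ be the centroid of $Z_j$.
2. Run (2) on $\Phi(\cdot,\zeta_j)$ from $z^{(j)}$ until the first $k_j\ge1$ with $\Phi(\bar x_{k_j},\zeta_j)\le v+\delta$.
3. Set $x^{(j)}=\bar x_{k_j}$, $z^{(j+1)}=z_{k_j-1}$ and $u_j=u(x^{(j)},\zeta_j)$.
4. If $u_j=0$, return $x^{(j)}$. Otherwise set $Z_{j+1}=\{\zeta\in Z_j:\langle u_j,\zeta-\zeta_j\rangle\ge0\}$.

The procedure reports failure as soon as the total number of steps (2) exceeds $Q$. If all rounds finish, it returns $\sum_j\omega_jx^{(j)}$, where the probability vector $\omega$ minimizes

$$\max_{\zeta\in Z}\sum_j\omega_j\langle u_j,\zeta-\zeta_j\rangle.\tag{5}$$

This recovery step is an accuracy certificate in the sense of [12].

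*Theorem 1:* Under Assumption 1, bisection on $v$ using this procedure finds an $\varepsilon$-solution with

$$O\big(m\ell^2+\sqrt{m\kappa\ell}\big)$$

calls and projections onto $\Omega$.

*Proof: 1) Failure implies $f^*>v$:* Suppose $f^*\le v$. Then $\Phi(x^*,\zeta_j)\le v$ for every $j$, and (3) shows that each inner run terminates. Apply (3) with $w=x^*$ at the index $k_j-1$. Either this index is zero or the stopping condition fails there, so

$$\frac{(k_j-1)^2}{4}\,\delta\le\frac L2\big(\|z^{(j)}-x^*\|^2-\|z^{(j+1)}-x^*\|^2\big).$$

Hence $\sum_j(k_j-1)^2\le2LR^2/\delta$. The Cauchy-Schwarz inequality gives $\sum_jk_j\le Q$, so no failure is reported.

*2) A returned point satisfies $f\le v+2\delta$:* By concavity,

$$\Phi(x^{(j)},\zeta)\le v+\delta+\langle u_j,\zeta-\zeta_j\rangle,\qquad\zeta\in Z.\tag{6}$$

This settles the case $u_j=0$.

Otherwise, suppose some $\zeta'\in Z$ has $\langle u_j,\zeta'-\zeta_j\rangle>\delta$ for all $j$. With $\theta=(2+V/\delta)^{-1}$, Assumption 1 iii) gives $\zeta'+\theta(Z-\zeta')\subseteq Z_{M+1}$. Lemma 2 then yields $\theta^m\le(1-1/e)^M<e^{-M/3}\le\theta^m$, a contradiction.

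By the minimax theorem, the minimum of (5) is therefore at most $\delta$. Averaging (6) and using convexity in $x$ proves the claim.

*3) Bisection:* One step (2) from $x_0$, at any fixed multiplier, gives a point $\hat x$ at which $\Phi\le f^*+LR^2/2$. Also, $f(\hat x)$ exceeds this value of $\Phi$ by at most $V$. We thus know an interval of length $V+LR^2/2$ containing both $f^*$ and $f(\hat x)$.

Given such an interval of length $W>\varepsilon$, run the procedure at its midpoint with $\delta=W/8$. Parts 1) and 2) give a new interval of length at most $3W/4$, with $\hat x$ replaced by the returned point if there is one. After $O(\ell)$ tests, $\hat x$ is an $\varepsilon$-solution.

In every test $M=O(m\ell)$, and the numbers $W^{-1/2}$ sum to $O(\varepsilon^{-1/2})$. Each step uses two calls and one projection, which gives the bound. ■

### B. The Lower Bound

*Theorem 2:* There are absolute constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and $\kappa\ge m$ there are:

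- a dimension $n\le m^{4/3}$;
- Euclidean balls $\Omega\subset\mathbb R^n$ and $Z\subset\mathbb R^m$ centered at the origin, with $x_0=0$;
- numbers $L,R,V,\varepsilon$ with $LR^2/\varepsilon=\kappa$ and $V\le m^2\varepsilon$,

such that every deterministic method that finds an $\varepsilon$-solution for all functions and oracles satisfying Assumption 1 makes, in the worst case, at least

$$\frac{c\,\min\{\sqrt{m\kappa},\,m^{4/3}\}}{\log^4m}\tag{7}$$

calls.

We use a resisting oracle in the manner of [9]. Each query adds one vertex to a polytope and reveals one primal direction. The decrease offered by the new vertex is cancelled, at a hidden multiplier, by a random slope $\gamma_s$.

The queries are divided into $K$ blocks. Within a block, each new slope is orthogonal to the dual queries made so far. Between blocks, a small convex correction compensates for the loss of orthogonality, and a larger penalty restores concavity. That penalty is related in spirit to the wall function of Bubeck *et al.* [13].

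*Proof: 1) Parameters:* Put $\lambda=2\log_2m$ and $\eta=4\sqrt{\lambda/m}$. Let $b$ and $K$ be the largest powers of two with

$$b\le\frac{m}{576\lambda^3},\qquad K\le\min\Big\{\sqrt{\frac{\kappa}{32b}},\,(8\eta)^{-2/3}\Big\}.$$

Set $N=bK$, $\rho=4\sqrt K$ and $\Delta=8K$. For large $m$ we have $K\ge1$, $8\le b\le m/4$ and $\Delta\le N\le m^{4/3}/4$. Moreover,

$$\eta^2b\le1,\quad K\eta\rho\le\tfrac12,\quad8\lambda\eta^2\sqrt N\le1,\quad36\lambda^2\eta^2N\le K.\tag{8}$$

Also, $N-1$ is at least (7) for a suitable $c$.

Take $n=2N$, $R=\Delta\sqrt N$, $\varepsilon=2K$ and $V=8N^{3/2}\le m^2\varepsilon$. Let $\Omega$ and $Z$ have radii $R$ and $2\sqrt N$. Finally, $L=\kappa\varepsilon/R^2=\kappa/(32bK^2)\ge1$.

Fix a deterministic method that makes fewer than $N$ calls. We may assume that it makes exactly $N-1$ distinct queries $(x_s,\zeta_s)$. Write $x_N$ for its output and put $\zeta_N=0$. We treat this pair as a last query whose answer is not used. The block number of $i\in\{1,\ldots,N+1\}$ is $\beta(i)=\lfloor(i-1)/b\rfloor$.

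*2) The answers:* Let $\mathbf d_1,\ldots,\mathbf d_{N+1}$ be the standard basis of $\mathbb R^{N+1}$. We construct vectors $e_s\in\mathbb R^n$, $\nu_s,\gamma_s\in\mathbb R^m$ and $r^s\in\mathbb R^{N+1}$. Write $S_t=\sum_{i\le t}\gamma_i$ and

$$Y_s=\operatorname{span}\{S_{jK}:0\le jK<s\},\qquad\mathcal P_s=\operatorname{conv}\{0,r^1,\ldots,r^s\}.$$

On receiving $(x_s,\zeta_s)$, proceed as follows. All choices other than the signs in (4) are made by fixed deterministic rules.

a) Choose a unit vector $e_s$ orthogonal to $e_1,\ldots,e_{s-1}$ and $x_1,\ldots,x_s$.

b) Let $\nu_s$ be the normalized component of $\zeta_s$ orthogonal to $Y_s$, or zero if that component vanishes. Put

$$E_s(\zeta)=\max\{\rho,\langle\nu_1,\zeta\rangle,\ldots,\langle\nu_s,\zeta\rangle\}.$$

c) Draw $\gamma_s$ by (4), with all $q_{s,i}$ orthogonal to $Y_s$, to $S_{s-1}$, and to every $\zeta_t$ with $t\le s$ and $\beta(t)=\beta(s)$. These are at most $(b-1)+1+b\le m/2$ linear conditions, so the system exists.

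d) Let $r^s$ minimize, over $\mathcal P_{s-1}+\mathbb R_+\mathbf d_s$, the function

$$\frac12\sum_{j\le s}\Big(\sum_{i=j}^sr_i-\langle e_j,x_s\rangle\Big)_+^2+\sum_{i\le s}r_i\big(\langle\gamma_i,\zeta_s\rangle-1+\beta(i)\eta E_s(\zeta_s)\big).\tag{9}$$

A minimizer exists because the square with $j=s$ equals $r_s^2$.

Put $p_j=(\sum_{i=j}^sr_i^s-\langle e_j,x_s\rangle)_+$ for $j\le s$, and choose $\chi_s\in\partial E_s(\zeta_s)$. As the function value, return the minimum of (9) minus $N(E_s(\zeta_s)-\rho)$. As the gradient and the supergradient, return

$$-\sum_{j\le s}p_je_j,\qquad\sum_{i\le s}r_i^s\gamma_i-\Big(N-\eta\sum_{i\le s}\beta(i)r_i^s\Big)\chi_s.\tag{10}$$

We record two properties. If $r_s^s>0$, the partial derivative of (9) in $r_s$ vanishes. Since $\langle\gamma_s,\zeta_s\rangle=0$, this gives $r_s^s=p_s\le\sum_jp_j\le1$. By induction, $\mathcal P_s\subseteq[0,1]^s\times\{0\}$.

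Next, let $T_t$ set all coordinates after the $t$-th to zero. For $s>t$ we have $T_tr^s\in T_t\mathcal P_{s-1}$. Another induction gives

$$T_t\mathcal P_N\subseteq\mathcal P_t.\tag{11}$$

*3) Choice of the signs:* Call $(I,I')$ a *dyadic pair* if $I$ and $I'$ are the left and right halves of a dyadic subinterval of $\{1,\ldots,N\}$. We claim that, with positive probability, all of the following hold:

$$|\langle\nu_t,\gamma_i\rangle|\le\eta\quad(t<i),\qquad\Big|\sum_{i=t}^N\langle\nu_t,\gamma_i\rangle\Big|\le\eta\sqrt N\quad(t\le N);\tag{12}$$

for every dyadic pair and every $j\le\max I$,

$$\Big|\Big\langle\sum_{i\in I}r_i^j\gamma_i,\sum_{l\in I'}\gamma_l\Big\rangle\Big|\le\eta\sqrt{|I|}\,\Big\|\sum_{i\in I}r_i^j\gamma_i\Big\|;\tag{13}$$

and, for every $r\in[0,1]^N$,

$$\Big\|\sum_ir_i\gamma_i\Big\|\le6\sqrt{\|r\|_1}+2\eta\|r\|_1.\tag{14}$$

The vector $\nu_t$ is determined before $\gamma_t$ is drawn. The first vector in (13) is determined before $I'$ begins. By Lemma 3, each of the at most $3N^2$ inequalities in (12) and (13) fails with probability at most $2e^{-4\lambda}$.

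For (14), take a $1/2$-net of the unit sphere with at most $5^m$ points. Apply Lemma 3 to each net point and each set $J$ of size $q\ge1$, with $\tau^2=8q+8q^2\lambda/m$. The total failure probability is at most

$$2\cdot5^m\sum_{q\ge1}N^qe^{-2m-2q\lambda}.$$

Outside this event, $\|\sum_{i\in J}\gamma_i\|\le2\tau\le6\sqrt q+2\eta q$ for every $J$. Write $r=\int_0^1\mathbf 1_{\{i:r_i>\theta\}}\,d\theta$ and use concavity of the square root to obtain (14).

Since $N\le e^\lambda$, the failure probabilities sum to less than one for large $m$. Fix signs for which (12)–(14) hold.

*4) The instance:* Put $E=E_N$, $\gamma_{N+1}=0$ and $\mathcal P=\operatorname{conv}(\mathcal P_N\cup\{\Delta\mathbf d_{N+1}\})$. Define

$$\pi_i(\zeta)=\langle\gamma_i,\zeta\rangle-1+\beta(i)\eta E(\zeta),$$

$$H(x,\zeta,r)=\frac12\sum_{j=1}^N\Big(\sum_{i=j}^{N+1}r_i-\langle e_j,x\rangle\Big)_+^2+\sum_{i=1}^{N+1}r_i\pi_i(\zeta)-N\big(E(\zeta)-\rho\big),$$

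$$\Phi(x,\zeta)=\min_{r\in\mathcal P}H(x,\zeta,r).\tag{15}$$

The function $H$ is jointly convex in $(x,r)$, so $\Phi(\cdot,\zeta)$ is convex. The $e_j$ are orthonormal, so $H-\|x\|^2/2$ is concave in $x$, and hence so is $\Phi-\|x\|^2/2$. It follows that $\Phi(\cdot,\zeta)$ has a $1$-Lipschitz gradient. This gradient equals $\nabla_xH$ at any minimizer in (15).

The function $E$ is convex and $1$-Lipschitz. Its coefficient in $H$ is $\eta\sum_i\beta(i)r_i-N$. This lies in $[-N,0]$, because $\|r\|_1\le N$ on $\mathcal P$ and $\eta K\le1$. Hence $H$ and $\Phi$ are concave and $2N$-Lipschitz in $\zeta$ on all of $\mathbb R^m$. Assumption 1 therefore holds with $V=8N^{3/2}$ for any selection of supergradients of this function.

*5) Consistency of the answers:* Fix $s$. For $t>s$, the vector $\nu_t$ is orthogonal to $Y_t\supseteq Y_s$. Thus

$$\langle\nu_t,\zeta_s\rangle\le\operatorname{dist}(\zeta_s,Y_s)=\langle\nu_s,\zeta_s\rangle.$$

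Consequently $E(\zeta_s)=E_s(\zeta_s)$. Since $E\ge E_s$, we also have $\chi_s\in\partial E(\zeta_s)$.

Let $h=H(x_s,\zeta_s,\cdot)$. We have $\langle e_j,x_s\rangle=0$ for $j\ge s$. On vectors supported in $\{1,\ldots,s\}$, therefore, $h$ equals (9) minus $N(E_s(\zeta_s)-\rho)$. For $i>s$,

$$\partial_ih(r^s)-\partial_sh(r^s)=\langle\gamma_i,\zeta_s\rangle+\big(\beta(i)-\beta(s)\big)\eta E(\zeta_s).\tag{16}$$

If $\beta(i)=\beta(s)$, the right side is zero by c). Otherwise it is nonnegative, because $\gamma_i\perp Y_s$ and (12) give

$$|\langle\gamma_i,\zeta_s\rangle|\le\eta\operatorname{dist}(\zeta_s,Y_s)\le\eta E(\zeta_s).$$

Optimality in d) gives $\partial_sh(r^s)\ge0$. Hence $\partial_ih(r^s)\ge0$ for all $i>s$.

Now let $r\in\mathcal P$. By (11), $T_sr\in\mathcal P_s$, and $\mathcal P_s$ lies in the feasible set of d). Therefore

$$\langle\nabla h(r^s),r-r^s\rangle=\langle\nabla h(r^s),T_sr-r^s\rangle+\sum_{i>s}r_i\,\partial_ih(r^s)\ge0.$$

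So $r^s$ attains the minimum in (15) at $(x_s,\zeta_s)$, and the returned value and gradient are correct.

The concave function $H(x_s,\cdot,r^s)$ majorizes $\Phi(x_s,\cdot)$ and agrees with it at $\zeta_s$. The second vector in (10) is therefore a supergradient of $\Phi(x_s,\cdot)$. Extend the selection arbitrarily to unqueried points. On this fixed function and oracle, the method outputs $x_N$.

*6) The hidden multiplier:* Put $\zeta^\circ=2S_N$. Since $\gamma_i\perp S_{i-1}$, we have $\|S_N\|^2=N$, so $\zeta^\circ\in Z$.

We first show that $E(\zeta^\circ)=\rho$. Given $t$, let $q$ be the largest multiple of $K$ with $q<t$. Then $\nu_t\perp S_q$. For $q<i<t$ we have $\gamma_i\perp S_{i-1}-S_q$, so $\|S_{t-1}-S_q\|\le\sqrt K$. By (12) and (8),

$$\langle\nu_t,\zeta^\circ\rangle\le2\big(\sqrt K+\eta\sqrt N\big)\le4\sqrt K=\rho.$$

Next we show that

$$\sum_ir_i\pi_i(\zeta^\circ)\ge-K,\qquad r\in\mathcal P_N.\tag{17}$$

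Since $\langle\gamma_i,S_N\rangle=1+\sum_{l>i}\langle\gamma_i,\gamma_l\rangle$, the left side is at least

$$\|r\|_1+2\sum_{i<l}r_i\langle\gamma_i,\gamma_l\rangle.\tag{18}$$

Fix a dyadic pair $(I,I')$. First let $r=r^j$ with $j\le\max I$, and put $a=\sum_{i\in I}r_i$. By (13) and (14),

$$\begin{aligned}\sum_{i\in I,\,l\in I'}r_i\langle\gamma_i,\gamma_l\rangle&\ge-6\eta\sqrt{|I|a}-2\eta^2\sqrt{|I|}\,a\\&\ge-\frac1{2\lambda}\sum_{i\in I}r_i-36\lambda\eta^2|I|.\end{aligned}\tag{19}$$

The second step uses $6\eta\sqrt{|I|a}\le a/(4\lambda)+36\lambda\eta^2|I|$ and the third inequality in (8).

The two ends of (19) are affine in $r$ and involve only coordinates in $I$. The inequality between them also holds at $r=0$. It therefore holds on $\mathcal P_{\max I}$ and, by (11), on all of $\mathcal P_N$.

Every pair $i<l$ belongs to $I\times I'$ for exactly one dyadic pair. There are at most $\lambda$ dyadic levels. At each level the sets $I$ are disjoint and have total size $N/2$. Summing (19) shows that (18) is at least $-36\lambda^2\eta^2N\ge-K$. This proves (17).

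*7) The remaining error:* Every $r\in\mathcal P$ has the form $r'+\tau\mathbf d_{N+1}$ with $r'\in\mathcal P_N$ and $\tau\ge0$. Since $\langle e_N,x_N\rangle=0$, the quadratic part of $H(x_N,\zeta^\circ,r)$ is at least $\tau^2/2$. Also $\pi_{N+1}\ge-1$. By part 6),

$$f(x_N)\ge\Phi(x_N,\zeta^\circ)\ge-K+\min_{\tau\ge0}\big(\tau^2/2-\tau\big)=-K-\tfrac12.$$

On the other hand, let $x^\dagger=\Delta\sum_{j=1}^Ne_j\in\Omega$ and take $r=\Delta\mathbf d_{N+1}$ in (15). The quadratic part vanishes, so for every $\zeta$,

$$\Phi(x^\dagger,\zeta)\le\Delta(K\eta\rho-1)-(N-\Delta K\eta)\big(E(\zeta)-\rho\big)\le-\Delta/2=-4K.$$

Thus $f(x_N)-f^*\ge3K-\frac12>\varepsilon$. No deterministic method succeeds on all instances with fewer than $N$ calls. ■

*Corollary 1:* Let $m\ge m_0$ and $m\le\kappa\le m^{5/3}$. On the class given by Assumption 1 with $V\le m^2\varepsilon$ and unrestricted $n$, the deterministic complexity is $\sqrt{m\kappa}$ up to powers of $\log m$. For no fixed $a<1/2$ is there a deterministic bound $O\big((m+m^a\sqrt\kappa)(\ell+\log m)^{O(1)}\big)$ valid under Assumption 1.

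*Proof:* In the stated range $\ell=O(\log m)$, so Theorems 1 and 2 give the first claim. For the second, take $\kappa=m^{5/3}$ and note that $\max\{1,a+5/6\}<4/3$. ■

*Corollary 2:* Suppose in addition that every $\Phi(\cdot,\zeta)$ is $\mu$-strongly convex. Then $O\big(m\ell^3+\ell^{3/2}\sqrt{mL/\mu}\big)$ calls suffice. For $m\ge m_0$ and $\kappa\ge m$, the deterministic lower bound (7) holds for such problems with $L/\mu=\kappa+1$, at accuracy $\mu R^2/2$.

*Proof:* Suppose the current center is within distance $R_i$ of $x^*$. A solution of accuracy $\mu R_i^2/4$ is within distance $R_i/\sqrt2$ of $x^*$. Restarting Theorem 1 in this way $O(\ell)$ times, with $\kappa\le4L/\mu$ in each run, gives the upper bound.

For the lower bound, add $\mu\|x\|^2/2$ with $\mu=\varepsilon/R^2$ to the instances of Theorem 2. This known term changes $f$ by an amount in $[0,\varepsilon/2]$ on $\Omega$. An $\varepsilon/2$-solution of the new problem is therefore an $\varepsilon$-solution of the old one. The new condition number is $(L+\mu)/\mu=\kappa+1$. ■

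*Remark 1:* The restriction $\kappa\le m^{5/3}$ comes from the condition $K\eta\rho\le1/2$. The correction in (16) grows with the block number, and its total must not cancel the decrease available at $x^\dagger$.

## IV. Examples With Linear and Set Constraints

### A. Bilinear Coupling

Consider the smooth problem of [3]: minimize $g(x)$ subject to $Bx=c$ and $x\in\Omega$. Suppose that $\Omega$ is compact, $g$ is convex and $L$-smooth, and a Lagrange multiplier $\zeta^*$ exists. Let $Z$ be the origin-centered ball of a known radius $D\ge\|\zeta^*\|+1$, and put

$$\Phi(x,\zeta)=g(x)+\langle\zeta,Bx-c\rangle.$$

Then $f(x)=g(x)+D\|Bx-c\|$. Since $g(x)-g^*\ge-\|\zeta^*\|\|Bx-c\|$ on $\Omega$, the output of Theorem 1 satisfies

$$x\in\Omega,\qquad\|Bx-c\|\le\varepsilon,\qquad|g(x)-g^*|\le D\varepsilon.$$

The sizes of $B$ and $D$ enter the cost only through $\ell$. Theorem 2 makes no claim about this bilinear subclass.

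### B. Price Coordination

In price-based resource allocation, a subsystem responds to a price $\zeta$ and a design $x$ by optimizing its own variable $w$ over a convex set $\mathcal W$. The coordinator observes the value and first-order information of

$$\Phi(x,\zeta)=\min_{w\in\mathcal W}\big\{g(x,w)+\langle\zeta,Bw-c\rangle\big\}.\tag{20}$$

The instance (15) has this form. Take $w=(r,y)$ with

$$r\in\mathcal P,\qquad y\in\mathbb R_+^{N+1},\qquad\sum_{t=0}^Ny_t=N-\eta\sum_i\beta(i)r_i.$$

Let $Bw=\sum_ir_i\gamma_i-\sum_{t\ge1}y_t\nu_t$ and $c=0$. Let $g$ be the quadratic part of $H$ plus $N\rho-\sum_ir_i-\rho y_0$. Minimizing over $y$ recovers $H$.

Theorem 2 therefore applies to a coordinator with first-order access to (20), even when $g$ is convex and piecewise quadratic, $\mathcal W$ is a polytope, and the subsystem solves its problem exactly.

## V. Conclusions

For saddle problems that are smooth and convex in the primal variable and concave in $m$ multipliers, $m+\sqrt{m\kappa}$ first-order calls suffice up to logarithms. For large $m$ and $m\le\kappa\le m^{5/3}$, deterministic methods also require this many, up to logarithms. In this range the dual dimension multiplies the accelerated complexity by essentially $\sqrt m$. It remains open whether the same law holds for larger $\kappa$, and whether randomization can improve it.
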